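# When can robust GAN-inversion be solved by descent? Sharp thresholds for the corrupted fraction and the mask penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust GAN-inversion (RGI) restores a corrupted image by fitting a latent code and a soft mask together, with an $\ell_1$ penalty of weight $\lambda$ on the mask. Its guarantees concern global minimizers as $\lambda\downarrow0$, but it is run by gradient descent. We determine when the RGI objective has spurious local minima, for nonlinear generators with a Gaussian output layer and corruptions independent of that layer. There are two sharp thresholds. (i) The critical corrupted fraction is $1/(1+2e^{-3/2})\approx69.1\%$, although the global minimizer stays accurate for every fraction below one. (ii) Below this fraction, with $N$ pixels and $d$ latent variables, there is an explicit critical penalty $\lambda_c\asymp(d\log(N/d)/N)^{2/3}$. Above $\lambda_c$, gross corruptions leave one stationary point, whose mask is exact. Below $\lambda_c$, some corruptions create exponentially many spurious minima. For each given corruption we also locate these minima and find the exponent of their number. Finally, the supremum of the critical fraction over all mask penalties is about $77.8\%$.

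## 1 Introduction

A trained generator $G$ can serve as an image prior: one restores an image $x$ by searching for a latent code $z$ with $G(z)\approx x$. Gross corruptions mislead this search. Mou et al. (2023) therefore learn a mask $M$ along with the code:

$$\min_{z,M}\ \|(\mathbf 1-M)\odot(x-G(z))\|_2^2+\lambda\|M\|_1. \tag{1}$$

They call this method RGI. Under an identifiability assumption, they prove that its global minimizers converge to the true code and the true mask as $\lambda\downarrow0$.

However, (1) is nonconvex and is solved by local updates. The same authors tune $\lambda$ to values between $0.06$ and $1$, and they corrupt up to half of the pixels. They also argue that a mask is easier to learn than the corruption itself. This suggests a question: **how much of the image can be corrupted, and how small can $\lambda$ be, before the learned mask creates spurious minima?** We answer it for generators with a random output layer.

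**Methodologically**, we give an explicit index $\iota(z)$ that decides where local minima occur. Away from degenerate points, there are none where $\iota>1$ and about $\lambda^{-(1-\iota)d/2}$ where $\iota<1$ (Theorem 1). These statements hold with high probability, for fixed or growing $d$. They yield the critical fraction and the critical penalty, with exact constants (Theorems 2 and 3).

**Practically**, the limit $\lambda\downarrow0$ that makes the global minimizer exact also fills the landscape with spurious minima. A penalty just above $\lambda_c$ already gives the exact mask. Changing the mask penalty can raise the critical fraction from $69.1\%$ towards $77.8\%$, but no further (Theorem 4).

## 2 Related literature

**Inversion of generative models.** Hand and Voroninski (2018) analyzed the landscape of inversion for random generators without corruptions. Jalal et al. (2020) treat outliers through approximate minimizers of a median-of-means objective. Dhar et al. (2018) learn a sparse additive correction. For linear models with Gaussian design, the corresponding Huber estimator tolerates any fraction below one of design-independent outliers (d'Orsi et al., 2021).

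**Landscapes of robust regression.** Eliminating a mask produces a bounded loss (Black and Rangarajan, 1996). For a fixed loss and a linear model, Mei et al. (2018) prove uniqueness of the local minimum when $N\ge Cd\log d$. The closest work to Theorem 2 is Zhang et al. (2019). They prove uniqueness for a sufficiently small fraction of outliers, which may depend on the design. These conditions are sufficient only.

The Kac–Rice method bounds the expected number of minima when $N/d$ is fixed (Maillard et al., 2020; Asgari et al., 2025), but an expectation does not show that minima exist. Montanari and Saeed (2026) obtain sufficient conditions for a weak form of trivialization in Tukey regression and conjecture the exact threshold. We prove matching conditions, for nonlinear models, in the different regime where the scale of the loss vanishes. We do not settle their conjecture. Wang et al. (2026) find spurious minima in robust phase retrieval, in fixed dimension and with probability bounded below. There the cause is nonsmoothness near population saddles.

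**Kernel smoothing.** A bounded loss with vanishing scale is a modal regression criterion (Feng et al., 2020). The scaling $N\sigma^3\asymp\log(1/\sigma)$, for bandwidth $\sigma$, is familiar from estimating a density derivative (Silverman, 1978). Geshkovski et al. (2024) count the expected number of modes of a one-dimensional Gaussian kernel density estimate.

## 3 The landscape of robust GAN-inversion

We first describe the model. We then locate the local minima for a given corruption, derive the worst-case thresholds, and treat other mask penalties.

**Overview.** Let $\Omega$ be the closed unit ball of $\mathbb R^d$, and let

$$G(z)=Ah(z),\qquad x=G(z^*)+s,\qquad z,z^*\in\Omega .$$

Here $h:\Omega\to\mathbb R^k$ represents the hidden layers, and $A\in\mathbb R^{N\times k}$ has rows $a_i$. Put

$$\sigma=\sqrt{\lambda/2},\qquad \Delta(z)=h(z)-h(z^*),\qquad t_i(z)=\frac{a_i\cdot\Delta(z)-s_i}{\sigma}.$$

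As computed by Mou et al., the best mask at $z$ is $M_i(z)=(1-t_i(z)^{-2})_+$. It reduces (1) to $\lambda F(z)$, where

$$F(z)=\sum_{i=1}^N\rho(t_i(z)),\qquad \rho(t)=\begin{cases}t^2/2,&|t|\le1,\\ 1-1/(2t^2),&|t|>1.\end{cases}$$

Since (1) is convex in $M$, its stationary points are the pairs $(z,M(z))$ with $\nabla F(z)=0$. Every local minimum of $F$ gives a local minimum of (1).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $L=\log(1/\sigma)$. Limits are taken as $N\to\infty$, and $d,k,h,z^*,s,\lambda$ may depend on $N$. "Whp" means with probability tending to one. We fix $\kappa\ge1$ and assume:

- **(A1)** $A$ has independent $N(0,1)$ entries, $k\le N$, and $s$ is deterministic. The Jacobian satisfies $|y|/\kappa\le|h'(z)y|\le\kappa|y|$ and $\|h'(z)-h'(z')\|\le\kappa|z-z'|$.
- **(A2)** $\sigma\to0$ and $N\sigma/(dL)\to\infty$.

Let $\tau(z)=|\Delta(z)|$, the root mean square error of a pixel. Let $\theta(z)\in[0,\pi/2]$ be the angle between $\Delta(z)$ and the range of $h'(z)$. For a linear generator, $\theta=0$.

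### 3.1 Where the local minima are

At a point with $\tau>0$, put $u_i=s_i/\tau$ and

$$\alpha=\frac1N\sum_i e^{-u_i^2/2},\quad w=\frac1N\sum_i u_i^2e^{-u_i^2/2},\quad m=\alpha-w,\quad W=w\cos^2\theta+\alpha\sin^2\theta .$$

Define the index

$$\iota(z)=\beta\,\frac{m^2\cos^2\theta}{\tau^3W},\qquad \beta=\frac{10}{3\sqrt{2\pi}}\,\frac{N\sigma^3}{dL},$$

with $\iota=\infty$ if $W=0$. Call $z$ *$\gamma$-regular* if $|z|\le1-\gamma$, $\tau(z)\ge\gamma$ and $W(z)\ge\gamma$.

**Theorem 1** (Location and number of local minima). *Assume (A1) and (A2). Fix $\gamma\in(0,1)$ and $b\in(0,1]$, and let $z_0\in\Omega$ be deterministic.*

*(i) Suppose $\beta\ge\gamma$. There is $K=K(\kappa,\gamma)$ such that whp no stationary point $z$ within distance $\sigma^{1-b}$ of $z_0$ satisfies all of*

$$\tau(z)\ge K\sigma,\qquad |m(z)|\cos\theta(z)\ge\gamma,\qquad \iota(z)\ge b+\gamma.$$

*(ii) Suppose $\beta\le1/\gamma$, $b<1$, $z_0$ is $\gamma$-regular and $\iota(z_0)\le b-\gamma$. Then whp $F$ has a local minimum within distance $\sigma^{1-b}$ of $z_0$.*

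*(iii) Suppose $\beta\le1/\gamma$, $z_0$ is $\gamma$-regular and $\iota(z_0)\to\iota_0<1$. Then the largest $\sigma$-separated set of local minima within distance $1/L$ of $z_0$ has size $\sigma^{-(1-\iota_0+o_P(1))d}$.*

**Remark:** With $b=1$ and $z_0=0$, part (i) covers all of $\Omega$. When $0<\iota_0<1$, the nearest local minimum to $z_0$ is at distance $\sigma^{1-\iota_0+o_P(1)}$. The mechanism is that only about $N\sigma$ pixels are unmasked at a wrong code, so the gradient there is noisy. The noise cancels the mean gradient with probability about $\sigma^{\iota d}$, and there are about $\sigma^{-d}$ places where this can happen.

### 3.2 The critical fraction and the critical penalty

We now assume that ordinary inversion of the clean image is well behaved:

- **(A3)** $|z^*|\le1-1/\kappa$, and every $z\ne z^*$ has $\tau(z)\ge|z-z^*|/\kappa$ and $\cos\theta(z)\ge1/\kappa$.

The conditions on $h$ hold, for example, for a well-conditioned linear layer followed by a smooth leaky activation. Put

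$$\eta^*=\frac1{1+2e^{-3/2}}=0.6914\ldots$$

For fixed $0<\eta<\eta^*$, let $\alpha_u=1-\eta+\eta e^{-u^2/2}$ and $w_u=\eta u^2e^{-u^2/2}$. The difference $\alpha_u-w_u$ is smallest at $u^2=3$, where it equals $1-\eta/\eta^*$. Define

$$H(\eta,\theta)=\sup_{u\ge0}\frac{w_u+\alpha_u\tan^2\theta}{(\alpha_u-w_u)^2},\qquad \mathcal H=\sup_{z\ne z^*}\tau(z)^3H(\eta,\theta(z)),$$

$$\lambda_c=2\left(\frac{\sqrt{2\pi}}{10}\,\mathcal H\,\frac{d\log(N/d)}{N}\right)^{2/3}. \tag{2}$$

Let $S$ be the support of $s$, and let $s_{\min}=\min_{i\in S}|s_i|$.

**Theorem 2** (Recovery above the threshold). *Assume (A1)–(A3). Fix $0<\eta<\eta^*$ and $\gamma\in(0,1)$. Suppose $|S|\le\eta N$ and $\lambda\ge(1+\gamma)\lambda_c$. Then whp every stationary point has $\tau=O(\sigma)$. If also $s_{\min}/\sigma\to\infty$ and $d\log N=O(N)$, then whp:*

*(i) $F$ has exactly one stationary point $\hat z$. It is the global minimizer, and $|\hat z-z^*|=O_P(\lambda^2s_{\min}^{-3}\sqrt{d/N})$.*

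*(ii) The support of $M(\hat z)$ is exactly $S$.*

*(iii) The gradient flow of $F$ converges to $\hat z$ from every $z$ with $\tau(z)\le\min_{\partial\Omega}\tau-\gamma$.*

**Theorem 3** (Sharpness of both thresholds). *Assume (A1)–(A3), and fix $\eta,\gamma\in(0,1)$. Suppose that either*

*(i) $\eta<\eta^*$ and $\lambda\le(1-\gamma)\lambda_c$, or (ii) $\eta>\eta^*$.*

*There are a constant $c>0$ and an amplitude $s_0\in[c,1/c]$ with the following property. If $s$ has $\lfloor\eta N\rfloor$ nonzero entries, all of absolute value $s_0$, then whp $F$ has a local minimum with $\tau\ge c$. In case (i) it has at least $\sigma^{-cd}$ of them. At each one, the mask is positive on all but $O(N\sigma)$ pixels. Every global minimizer still has $\tau=O(\sigma)$.*

**Remark:** The harmful corruptions have moderate amplitude. A corrupted pixel pushes the code away from the truth most strongly when its amplitude is $\sqrt3$ times the current error. The push is then $2e^{-3/2}$ times the pull of a clean pixel, which explains $\eta^*$.

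### 3.3 Other mask penalties

Replace $\|M\|_1$ by $\sum_i\pi(M_i)$ with $M_i\in[0,1]$. Here $\pi$ is continuous, $\pi(0)=0$, and $\pi>0$ elsewhere. The loss becomes

$$\rho_\pi(t)=\min_{0\le M\le1}\{(1-M)^2t^2/2+\pi(M)\}.$$

In this subsection only, measure $\tau$ and $s$ in units of $\sigma$. For $g\sim N(0,1)$, let $V_\pi(\tau,u)$ be the slope $\tau\,\partial_\tau\mathbb E\rho_\pi(\tau g+s)$, evaluated at $s=u\tau$. The *tolerance* $\eta(\pi)$ is the supremum of those $\eta\in[0,1]$ for which, for some $K$,

$$(1-\eta)V_\pi(\tau,0)+\eta V_\pi(\tau,u)>0\qquad\text{for all }\tau\ge K,\ u\in\mathbb R. \tag{3}$$

Condition (3) says that, outside a neighborhood of the truth, the expected objective increases with the error, whatever the amplitudes of the corrupted pixels. Put

$$\Gamma(u)=ue^{-u^2/2}\int_0^ue^{v^2/2}\,dv,\qquad \Gamma^*=\max_u\Gamma(u)=1.2847\ldots$$

The numerical value comes from Dawson's integral.

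**Theorem 4** (The best possible mask penalty). *The RGI penalty $\pi(M)=M$ has tolerance $\eta^*$, and*

$$\sup_\pi\eta(\pi)=1/\Gamma^*=0.778\ldots$$

*The penalties $\pi_a(M)=1-(1-M)^a$ approach the supremum as $a\downarrow0$.*

**Remark:** Learning an additive correction with an $\ell_1$ penalty gives the convex Huber loss, which satisfies (3) for every $\eta<1$. In this sense a mask is harder to learn by descent than the corruption itself, whichever penalty is used.

### 3.4 Discussions

**Connection to planting.** The main step is Theorem 1(ii). We change the law of $A$ so as to plant a small well at a random location, and show that the new law is close to the old one. Planting is standard for random constraint problems (Achlioptas and Coja-Oghlan, 2008). Our entropy estimate is a soft-covering argument in the style of Wyner (1975). For large $d$ we compare the two laws in Hamming distance, using Marton's inequality. This step is in the spirit of Frieze (1990), who strengthened a weak second moment bound by concentration.

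**Scope.** The corruption must be independent of $A$. Overwriting pixels makes $s$ depend on $A$ and is not covered. Neither is fine-tuning the output layer. Theorem 3 shows that spurious minima exist, and does not show that a particular optimizer reaches one.

## 4 Case Study

**Linear generators.** Here $\theta=0$, so $\mathcal H=R^3H(\eta,0)$ with $R=\max_\Omega\tau$. The simulation of Mou et al. uses $d=500$ and $128\times128$ face images. With $N=3\cdot128^2$, formula (2) gives:

| $\eta$ | $0.10$ | $0.25$ | $0.50$ |
|---|---|---|---|
| $H(\eta,0)$ | $0.099$ | $0.435$ | $4.48$ |
| $\lambda_c/R^2$ | $0.022$ | $0.059$ | $0.28$ |

These are values of an asymptotic formula in an idealized model, not experimental results. They indicate that the threshold can be of the same order as the penalties used in practice.

**Curved generators and clean images.** If $s=0$, then $\iota=\beta\cot^2\theta/\tau^3$. Thus spurious minima appear near every regular point where $\tau^3\tan^2\theta$ exceeds $\beta$ by a fixed factor. Under (A3), the expected least-squares objective has no stationary point there. The mask creates these minima even though nothing is corrupted.

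## 5 Conclusion

In this model, RGI is free of distant local minima for each corruption pattern when the corrupted fraction is below $\eta^*$ and the penalty is above $\lambda_c$. Neither condition can be relaxed, and no mask penalty raises the critical fraction beyond $1/\Gamma^*$. It remains open whether descent from a random start avoids the spurious minima for some penalties below $\lambda_c$.

## Appendix A: Preliminary estimates

Constants $c,C>0$ may depend on $\kappa,\gamma,\eta$ and on constants already chosen. Write $\varphi$ for the standard normal density, and put

$$\psi=\rho',\qquad e=\Delta/\tau,\qquad \varepsilon=\sigma/\tau,\qquad c_1=\tfrac83\varphi(0),\qquad c_2=\tfrac{16}{15}\varphi(0).$$

Then $\beta dL=c_1^2N\sigma^3/(2c_2)$, and $\varepsilon\ge\sigma/(2\kappa)$. We use three standard results.

- *Bernstein's inequality* (Boucheron et al., 2013, Corollary 2.11). Let $X_i$ be independent, with $\sum\mathbb E|X_i|^n\le n!\,VB^{n-2}/2$ for all $n\ge2$. Then $\mathbb P(|\sum(X_i-\mathbb EX_i)|\ge y)\le2\exp(-y^2/(2V+2By))$.
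- *Gaussian matrices* (Davidson and Szarek, 2001). With probability at least $1-2e^{-y^2/2}$, a standard Gaussian $n\times d$ matrix maps every unit vector to one of norm within $\sqrt d+y$ of $\sqrt n$. In particular, $\mathcal E=\{\|A\|\le3\sqrt N\}$ holds whp.
- *Marton's inequality* (Marton, 1986). If $P$ is a product of $N$ laws and $Q$ is any law, some coupling of the two has expected Hamming distance at most $\sqrt{N\,\mathrm{KL}(Q\|P)/2}$.

**Lemma 1.** *At any point with $\tau>0$, for unit vectors $v,v'\in\mathbb R^k$ and $n\ge1$,*

$$\sum_i\mathbb E(1-\rho(t_i))=c_1N\varepsilon\,(\alpha+O(\sqrt\varepsilon)),\tag{4}$$

$$\sum_i\mathbb E\,\psi(t_i)\,a_i\cdot v=c_1N\varepsilon^2\,(m\,e\cdot v+O(\sqrt\varepsilon)),\tag{5}$$

$$\sum_i\mathbb E\,\psi(t_i)^2(a_i\cdot v)^2=c_2N\varepsilon\,\big(w(e\cdot v)^2+\alpha(1-(e\cdot v)^2)+O(\varepsilon)\big),\tag{6}$$

$$\mathbb E\,\frac{(1+|a_i\cdot v|)^n(1+|a_i\cdot v'|)^n}{1+t_i^2}\le C^nn!\,\varepsilon.\tag{7}$$

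*Proof.* Let $g=a_i\cdot e$, so that $t_i=(g-u_i)/\varepsilon$. For functions $f_1,f_2$,

$$\mathbb Ef_1(t_i)f_2(g)=\varepsilon\int f_1(t)\,(f_2\varphi)(u_i+\varepsilon t)\,dt.$$

Given $g$, the variable $a_i\cdot v$ has mean $(e\cdot v)g$ and variance $1-(e\cdot v)^2$. Direct integration gives

$$\int(1-\rho)=\int t\psi=\tfrac83,\qquad\int\psi=0,\qquad\int\psi^2=\tfrac{16}{15}.$$

Expand $f_2\varphi$ at $u_i$, to order zero in (4) and (6) and to order one in (5). These functions have bounded derivatives of orders zero to two. The remainders in (4), (5), (6) are therefore $O(|\varepsilon t|^{1/2})$, $O(|\varepsilon t|^{3/2})$ and $O(|\varepsilon t|)$, and each is integrable against the corresponding $f_1$.

In (7), the conditional mean of the numerator is at most $C^n(g^{2n}+n!)$. Its product with $\varphi(g)$ is at most $C^nn!$. ∎

**Lemma 2.** *(a) Whp, uniformly over $z$ with $\tau\ge\sigma$,*

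$$F(z)=N-c_1N\varepsilon\,(\alpha+O(\sqrt\varepsilon)+o(1)).$$

*(b) Let $\varepsilon=\sigma/\tau(z_1)\le1$ and $\delta\le1/(2\kappa)$. Let $X$ be $F$, or $\sigma\partial_\xi F$ with $|\xi|\le\kappa$, and let $\bar X=X-\mathbb EX$. For $y>0$,*

$$\mathbb P\Big(\mathcal E,\ \sup_{|z-z_1|\le\delta\sigma}|\bar X(z)-\bar X(z_1)|>\delta y+CN\sigma^3\Big)\le\exp\Big(CdL-c\min\Big\{\frac{y^2}{N\varepsilon},\,y\Big\}\Big),$$

*where $c,C$ do not depend on $\delta$.*

*Proof.* We have $\sigma\partial_\xi F=\sum_i\psi(t_i)\,a_i\cdot h'(z)\xi$. On $\mathcal E$, both choices of $\bar X$ are $CN/\sigma$-Lipschitz. At the cost of an error $CN\sigma^3$, it thus suffices to consider a $\sigma^4$-net, which has at most $e^{CdL}$ points.

For (a), Bernstein's inequality and (7) give $\mathbb P(|\bar F(z)|>\omega N\varepsilon)\le2e^{-c\omega^2N\varepsilon}$ for $0<\omega<1$. By (A2), $N\varepsilon\gg dL$. Now use (4).

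For (b), note that $|\psi|+|\psi'|\le C/(1+t^2)$. Parametrize the segment from $z_1$ to $z$ by $[0,1]$. On it, $\tau\ge\tau(z_1)/2$. The derivative of the $i$th summand is bounded almost everywhere by at most two terms of the form

$$C\delta\,(1+t_i^2)^{-1}(1+|a_i\cdot v|)(1+|a_i\cdot v'|),$$

with deterministic unit vectors $v,v'$. By Jensen's inequality and (7), its increment has $n$th absolute moment at most $(C\delta)^nn!\,\varepsilon$. Apply Bernstein's inequality. ∎

## Appendix B: Proof of Theorem 1

### B.1 Absence of stationary points

**Lemma 3.** *Suppose $\beta\ge\gamma$, and fix $\omega>0$. There are $K$ and $\delta<1/2$ such that, for large $N$, every $z_1$ with $\tau\ge K\sigma$ and $|m|\cos\theta\ge\gamma$ satisfies*

$$\mathbb P\big(\mathcal E,\ F\text{ has a stationary point in }B(z_1,\delta\sigma)\big)\le e^{-(\min\{\iota(z_1),2\}-\omega)dL}.$$

*Proof.* Choose a unit vector $v=h'(z_1)\xi$ with $e\cdot v=\cos\theta$. Put $X=\sigma\partial_\xi F$ and $E=c_1N\varepsilon^2|m|\cos\theta$, evaluated at $z_1$. Let $\omega'>0$ be small.

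Across the ball, $\tau$ changes by a factor $1+O(\varepsilon)$, while $e$, $m$ and $h'\xi$ change by $O(\varepsilon)$. For large $K$, (5) gives $|\mathbb EX|\ge(1-\omega')E$ on the ball. A stationary point therefore forces one of two events.

The first is $|\bar X(z_1)|\ge(1-2\omega')E$. By (6) and (7), Bernstein's inequality applies with $V=c_2N\varepsilon(W+\omega')$ and $B=C/\omega'$. For large $K$ we have $BE\le c_2N\varepsilon\omega'$. The probability is at most

$$2\exp\Big(-(1-2\omega')^2\,\frac{\beta m^2\cos^2\theta}{\tau^3(W+2\omega')}\,dL\Big).$$

Since $\beta m^2\cos^2\theta/\tau^3\ge c$, the fraction is at least $(1/\iota+C\omega')^{-1}$. Choose $\omega'$ so that the coefficient of $dL$ is at least $\min\{\iota,2\}-\omega/2$.

The second event is that $\bar X$ moves by at least $\omega'E$ from $\bar X(z_1)$. Apply Lemma 2(b) with $\delta y=\omega'E/2$. We have $N\sigma^3=o(E)$ and $N\varepsilon^3\ge cdL$. For small $\delta$, the probability of this event together with $\mathcal E$ is at most $e^{-3dL}$. ∎

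The set of points described in part (i) is covered by $(3\sigma^{-b}/\delta)^d=e^{(b+o(1))dL}$ balls of radius $\delta\sigma$ centered in that set. Lemma 3 with $\omega=\gamma/2$ and a union bound prove part (i).

### B.2 Existence of local minima

Here $\tau,e,\theta,u_i,m,W,\varepsilon$ denote values at $z_0$, and $P$ is the law of $A$. Put

$$\zeta=\sqrt{\frac{dL}{N\sigma}},\qquad D=N\sigma\zeta=\sqrt{N\sigma dL}.$$

By (A2), $\zeta\to0$. Since $\beta\le1/\gamma$, we have $\sigma\le C\zeta$ and $N\sigma^2\le CD$.

Let $z_1,\dots,z_J$ be a maximal $\sigma^{1-\gamma/4}$-separated subset of $B(z_0,\sigma^{1-b}/2)$. Comparing volumes gives

$$(b-\gamma/4-o(1))\,dL\le\log J\le CdL.\tag{8}$$

**Step 1: the planted laws.** Let $T$ be the range of $h'(z_0)$. Choose a unit vector $v\in T$ such that the projection of $e$ on $T$ is $v\cos\theta$. Let $g_i\sim N(u_ie,\mathrm{Id}-ee^\top)$ and $Y_i=g_i\cdot v$. Then $W=N^{-1}\sum_ie^{-u_i^2/2}\mathbb EY_i^2$, and each summand is at most one.

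For $f\in T$, the vector $f^\perp=f-(v\cdot f)v$ is orthogonal to both $v$ and $e$. Hence

$$g_i\cdot f=(v\cdot f)Y_i+|f^\perp|Y_i',\qquad Y_i'\sim N(0,1)\text{ independent of }Y_i.\tag{9}$$

Fix a small $\omega>0$, and let $I=\{i:e^{-u_i^2/2}\mathbb EY_i^2\ge\omega\}$. Then $|I|\ge(\gamma-\omega)N$, and $|u_i|\le C$ on $I$. Let $\chi(y)$ be $y$ times a fixed smooth cutoff with compact support and values in $[0,1]$. Take the cutoff wide enough that

$$W':=\frac1N\sum_{i\in I}e^{-u_i^2/2}\,\mathbb E[Y_i\chi(Y_i)]\ge W-2\omega.$$

Fix an integer $n_0\ge24/\gamma$. The $n_0$th derivatives of functions in $C_c^\infty(\mathbb R)$ are dense in $L^2$, because their orthogonal complement consists of polynomials. We have $\int\psi^2=16/15$ and $\int\psi'^2=32/7$. So we may choose two such derivatives, $p$ odd and $q$ even, with

$$\int p\psi=1,\qquad\int p^2\le\tfrac{15}{16}(1+\omega),\qquad\int q\psi'=1,\qquad\int q^2\le1.$$

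For $i\in I$, define

$$\ell_{ij}=-\sigma\mu\,p(t_i(z_j))\,\chi(a_i\cdot v)+\omega\zeta\,q(t_i(z_j)),\qquad\mu=\frac{8m\cos\theta}{3\tau W'}.$$

The first term will cancel the mean gradient at $z_j$, and the second will add curvature. We have $|\ell_{ij}|\le C\zeta$. Since $\int p=\int q=0$, the expansion used in Lemma 1 gives $\mathbb E_P\ell_{ij}=O(\zeta\sigma^2)$.

Put $\bar\ell_{ij}=\ell_{ij}-\mathbb E_P\ell_{ij}$. For large $N$, let $Q_j$ be the product law with density

$$\Lambda_j=\frac{dQ_j}{dP}=\prod_{i\in I}(1+\bar\ell_{ij}).$$

We will use the following formula. Let $\Psi(t,y,y')$ be bounded and Lipschitz, with compact support in $t$. Let $f\in T$ be bounded and $|f'-f|=o(1)$. Conditioning on $t_i(z_j)$ gives, uniformly in $i\in I$ and $j$,

$$\mathbb E_P\Psi(t_i(z_j),a_i\cdot v,a_i\cdot f')=\varepsilon\varphi(u_i)\Big(\int\mathbb E\Psi(t,Y_i,g_i\cdot f)\,dt+o(1)\Big).\tag{10}$$

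As $\int pq=0$, this yields

$$\frac12\sum_{i\in I}\mathbb E_P\bar\ell_{ij}^{\,2}\le\Big((1+\omega)\frac{W^2}{W'^2}\,\iota(z_0)+\frac{\omega^2}\gamma+o(1)\Big)dL\le(b-\gamma/2)\,dL,\tag{11}$$

provided $\omega$ was chosen small enough in terms of $\gamma$.

**Step 2: under $Q_j$ there is a well at $z_j$.** Let $|y|=r\le1$, and put $f=h'(z_0)y$ and $Z_j(y)=F(z_j+\sigma y)-F(z_j)$. Then $t_i(z_j+\sigma y)=t_i(z_j)+a_i\cdot f'$ with $|f'-f|=o(1)$. By (5),

$$\mathbb E_PZ_j(y)=c_1N\varepsilon^2m\cos\theta\,(v\cdot f)+o(D).\tag{12}$$

The smoothness and parity of $p$ and $q$ give, for all real $a$,

$$\int p(t)\,(\rho(t+a)-\rho(t))\,dt=a+O(|a|^3),\qquad\int q(t)\,(\rho(t+a)-\rho(t))\,dt=\tfrac12a^2+O(|a|^3).$$

Centering $\ell_{ij}$ affects the mean of $Z_j$ by $O(N\zeta\sigma^2)=o(D)$. So (9) and (10) give

$$(\mathbb E_{Q_j}-\mathbb E_P)Z_j(y)=-\sigma\mu\varepsilon\varphi(0)NW'\,(v\cdot f)+\frac{\omega\zeta\varepsilon}2\sum_{i\in I}\varphi(u_i)\,\mathbb E(g_i\cdot f)^2+O(r^3D)+o(D).$$

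By the choice of $\mu$, the first term cancels the main term of (12). By (9) and the definition of $I$, the second term is at least $cr^2D$. Fix $r$ small. There is then a constant $\nu>0$ such that $\mathbb E_{Q_j}Z_j(y)\ge5\nu D$ for all $j$ and all $|y|=r$.

Let $\mathcal Y$ be a $\delta$-net of this sphere, with $\delta$ a constant to be chosen in Step 5. It has $e^{o(dL)}$ points. The summands of $Z_j(y)$ are bounded by one. By (7), their second moments under $Q_j$ are $O(\sigma)$. Bernstein's inequality bounds the probability of a deviation $\nu D$ by $2e^{-cdL}$. Therefore, under the mixture $Q=J^{-1}\sum_jQ_j$, whp

$$\Xi:=\max_j\min_{y\in\mathcal Y}Z_j(y)\ge4\nu D.\tag{13}$$

**Step 3: different wells are almost uncorrelated.** We claim that

$$|\mathbb E_P\,\bar\ell_{ij}\bar\ell_{il}|\le C\zeta^2\sigma^3\qquad(j\ne l).\tag{14}$$

The product of the means is $O(\zeta^2\sigma^4)$, so it suffices to treat $\ell_{ij}\ell_{il}$. Write $\Delta(z_l)=(1+a)\Delta(z_j)+R$ with $R\perp\Delta(z_j)$, and put $\Theta=|\Delta(z_l)-\Delta(z_j)|$. By (A1), this chord makes an angle $o(1)$ with $T$, and $\Theta\ge c\sigma^{1-\gamma/4}$.

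Suppose first that $|R|\ge\sqrt{\sigma\Theta}$. Moving $a_i$ in the direction of $R$ leaves $t_i(z_j)$ fixed and moves $t_i(z_l)$ at speed $|R|/\sigma$. Integrate by parts $n_0$ times in this direction, using that $p$ and $q$ are $n_0$th derivatives. The derivatives fall only on $\chi$ and on the Gaussian density. This gives the bound $C\zeta^2(\sigma/|R|)^{n_0}\le C\zeta^2\sigma^3$.

Otherwise $|R|<\sqrt{\sigma\Theta}=o(\Theta)$. Then $|a|\ge c\Theta$, and the chord makes an angle $o(1)$ with $\pm e$. Hence $\sin\theta=o(1)$, and so $u_i^2\ge\omega/2$ for $i\in I$. If $\ell_{ij}\ell_{il}\ne0$, both $a_i\cdot\Delta(z_j)$ and $a_i\cdot\Delta(z_l)$ equal $s_i+O(\sigma)$. Thus $|a_i\cdot R|\ge|as_i|-C\sigma\ge c\Theta$. This has probability at most $2e^{-c\Theta/\sigma}\le\sigma^3$, which proves (14).

**Step 4: $Q$ is close to $P$.** Put $U_j=\Lambda_j/J$ and $U_j'=\sum_{l\ne j}\Lambda_l/J$. By (14) and independence of the rows,

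$$\mathbb E_{Q_j}U_j'\le\exp(CN\zeta^2\sigma^3)=\exp(C\sigma^2dL).$$

Let $\vartheta=\gamma/8$. Since $\bar\ell_{ij}\to0$ uniformly, a second-order expansion of $(1+\bar\ell_{ij})^{1+\vartheta}$, together with (8) and (11), gives

$$\mathbb E_{Q_j}U_j^\vartheta=J^{-\vartheta}\,\mathbb E_P\Lambda_j^{1+\vartheta}\le\exp\Big(\vartheta dL\big[(1+\vartheta)(b-\tfrac\gamma2)-(b-\tfrac\gamma4)+o(1)\big]\Big)\to0.$$

For $U>0$ and $U'\ge0$ we have $\log(U+U')\le\log(\min\{U,1\}+U')+\log_+U$. Also $\min\{U,1\}\le U^\vartheta$ and $\log_+U\le U^\vartheta/\vartheta$. By Jensen's inequality,

$$\mathrm{KL}(Q\|P)=\frac1J\sum_j\mathbb E_{Q_j}\log(U_j+U_j')\le C\sigma^2dL+o(1).$$

Passing to subsequences, there are two cases.

- If $\sigma^{3/2}dL\le1$, the divergence tends to zero. By Pinsker's inequality, (13) holds whp under $P$.
- If $\sigma^{3/2}dL>1$, the divergence is $o(\sigma dL)$. By Marton's inequality, $P$ and $Q$ can be coupled so that the matrices differ in $o(D)$ rows on average. Changing one row changes $\Xi$ by at most two.

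In both cases, $\Xi\ge3\nu D$ whp under $P$.

**Step 5: from the net to the sphere.** Consider the balls $B(z_j+\sigma y,\delta\sigma)$ with $y\in\mathcal Y$. There are at most $e^{CdL}$ of them. On each, $\mathbb E_PF$ varies by at most $C\delta N\sigma^2\le C\delta D$, by (5).

Apply Lemma 2(b) with deviation parameter $\nu D/\delta$, noting that $D^2/(N\sigma)=dL\le D$. For small $\delta$, whp $F$ stays within $2\nu D$ of its central value on every one of these balls.

So for some $j$, the function $F$ exceeds $F(z_j)$ on the whole sphere $|z-z_j|=r\sigma$. Its minimum over the enclosed ball is attained in the interior. This proves part (ii).

### B.3 Counting

On $B(z_0,1/L)$, the functions $\tau,\alpha,w,\cos^2\theta$ have bounded Lipschitz constants. For large $N$, all points of this ball are therefore $\gamma/2$-regular and have $\iota=\iota_0+o(1)$.

For the lower bound, fix $b\in(\iota_0,1)$. The ball contains $\sigma^{-(1-b-o(1))d}$ balls of radius $\sigma^{1-b}$ at mutual distance at least $\sigma$. Part (ii) holds for every deterministic sequence of centers, so its failure probability is uniformly $o(1)$. By Markov's inequality, whp half of these balls contain a local minimum. Let $b\downarrow\iota_0$.

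For the upper bound, a volume estimate suffices if $\iota_0=0$. Otherwise $\beta$ and $|m|\cos\theta$ are bounded below. Cover the ball by $e^{(1+o(1))dL}$ of the balls in Lemma 3. Each contains at most one point of a $\sigma$-separated set. On $\mathcal E$, the expected number that contain a stationary point is at most $e^{(1-\iota_0+\omega+o(1))dL}$. Apply Markov's inequality and let $\omega\downarrow0$. ∎

## Appendix C: Proof of Theorems 2 and 3

For any $\eta<1$, we have $F(z^*)\le\eta N$. By Lemma 2(a), whp $F\ge N(1-C/K)$ wherever $\tau\ge K\sigma$. Hence every global minimizer has $\tau=O(\sigma)$. An unmasked pixel contributes at least $1/2$ to $N-F$. So only $O(N\sigma)$ pixels are unmasked at any point with $\tau\ge c$.

For $\eta<\eta^*$, (A3) gives $c\le\mathcal H\le C$. At $\lambda=\lambda_c$ we have $L\sim\frac13\log(N/d)$, and therefore $\beta\sim\mathcal H$. Consequently, for large $N$,

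$$\lambda\ge(1+\gamma)\lambda_c\ \Rightarrow\ \beta\ge(1+\gamma)\mathcal H,\qquad\lambda\le(1-\gamma)\lambda_c\ \Rightarrow\ \beta\le(1-\gamma)\mathcal H.\tag{15}$$

### C.1 Proof of Theorem 2

**No distant stationary points.** Fix $z\ne z^*$. Since $|S|\le\eta N$, there is $u$ with $\alpha=\alpha_u$. The function $y\mapsto-2y\log y$ is concave and maps $e^{-u_i^2/2}$ to $u_i^2e^{-u_i^2/2}$. Remove mass $1-\eta$ of clean pixels and apply Jensen's inequality to the rest. This gives $w\le w_u$. Hence

$$m\ge1-\eta/\eta^*,\qquad\iota(z)\ge\frac{\beta}{\tau^3H(\eta,\theta)}\ge1+\gamma.$$

By Theorem 1(i), whp every stationary point has $\tau\le K\sigma$.

**Localization.** Now assume $R:=s_{\min}/\sigma\to\infty$. For $|y|\le\kappa K$, put

$$f(y)=\frac{F(z^*+\sigma y)}N,\qquad g(y)=\frac{A\Delta(z^*+\sigma y)}\sigma,\qquad U=Ah'(z^*).$$

Write $t=g(y)-s/\sigma$ and $t'=g(y')-s/\sigma$. On $\mathcal E$, with errors measured in Euclidean norm,

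$$t-t'=Ah'(z^*+\sigma y)(y-y')+O(\sigma\sqrt N|y-y'|^2)=U(y-y')+O(\sigma\sqrt N|y-y'|).\tag{16}$$

At most $CN/R^2$ indices have $|g_i(y)|>R/2$. So $\sum_{i\in S}\psi(t_i)^2=o(N)$, uniformly in $y$. It follows that

$$\nabla f(y)\cdot y=\frac1N\sum_{i\notin S}(Uy)_i\,\psi((Uy)_i)+o(1).$$

The function $t\psi(t)$ is bounded, Lipschitz, and positive for $t\ne0$. Since $d=o(N)$, Hoeffding's inequality and a net show that this average is uniformly within $o_P(1)$ of its mean. For any fixed $\delta>0$, therefore, whp $\nabla f(y)\cdot y>0$ on $\delta\le|y|\le\kappa K$.

**Strong convexity.** Let $|y|,|y'|\le\delta$. By (16),

$$(\nabla f(y)-\nabla f(y'))\cdot(y-y')=\frac1N\sum_i(\psi(t_i)-\psi(t_i'))(t_i-t_i')+O(\sigma)|y-y'|^2.$$

Let $B=\{i:\max(|g_i(y)|,|g_i(y')|)>1\}$. Then $|B|\le18\kappa^2\delta^2N$. The slope of $\psi$ between $t_i$ and $t_i'$ is one outside $B\cup S$, is $o(1)$ on $S\setminus B$, and is always at least $-3$. Writing $U_B$ for the rows of $U$ in $B$, the right side is thus at least

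$$\frac1N|U_{S^c}(y-y')|^2-\frac4N|U_B(y-y')|^2-o(1)|y-y'|^2.$$

By the Gaussian matrix bound, whp the first term is at least $c|y-y'|^2$. A union bound over sets of this size gives $\|U_B\|^2\le C(d+N\delta^2\log(1/\delta))$. For small $\delta$, then, $f$ is $c$-strongly convex on $|y|\le\delta$.

Its minimizer $\hat y$ on this ball is interior, since the outward derivative on the boundary is positive. So $\hat z=z^*+\sigma\hat y$ is the only stationary point of $F$. Global minimizers have $\tau=O(\sigma)$ and are thus interior, so they equal $\hat z$.

The vector $N\nabla f(0)=\sum_{i\in S}\psi(-s_i/\sigma)\,h'(z^*)^\top a_i$ has mean square at most $\kappa^2NdR^{-6}$. Hence $|\hat y|=O_P(R^{-3}\sqrt{d/N})$. This proves (i).

**The mask.** We use the standard leave-one-out argument. On $|y|\le\delta$, each $g_i$ is Lipschitz with constant at most

$$\Lambda=\max_i\big(|h'(z^*)^\top a_i|+\kappa\sigma|a_i|\big).$$

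Whp $\Lambda^2=O(d+\log N+\sigma^2N)=o(N)$. Let $y^{(i)}$ minimize $f-\rho(t_i)/N$ on this ball, chosen measurably from the other rows. Then

$$c|y^{(i)}-\hat y|^2\le f(y^{(i)})-f(\hat y)\le\Lambda|y^{(i)}-\hat y|/N.$$

So $|y^{(i)}-\hat y|=o(N^{-1/2})$ and $|g_i(y^{(i)})-g_i(\hat y)|\le C\Lambda^2/N=o(1)$.

Since $y^{(i)}$ is independent of $a_i$, whp $|g_i(y^{(i)})|\le2\kappa\sqrt{\log N}\,|y^{(i)}|$ for all $i$. This is $o_P(1)$, because $d\log N=O(N)$. Thus $\max_i|g_i(\hat y)|=o_P(1)$, and whp $|t_i(\hat z)|>1$ exactly when $i\in S$. This proves (ii).

**The flow.** As a function of $\tau$, we have $(\alpha/\tau)'=-m/\tau^2\le-c$. Also $\alpha\ge1-\eta$. If the starting point has $\tau\ge\sqrt\sigma$, Lemma 2(a) therefore gives $F(z)<\min_{\partial\Omega}F$.

The same inequality holds for smaller $\tau$. Indeed, $N-F=O(N\sigma)$ on $\partial\Omega$. For $K\sigma\le\tau\le\sqrt\sigma$ with $K$ large, Lemma 2(a) gives $N-F\ge cN\sqrt\sigma$. For $\tau\le K\sigma$, on $\mathcal E$ half of the clean pixels have $|t_i|\le C$, so $N-F\ge cN$.

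The flow thus stays in a compact subset of the interior of $\Omega$. Its limit points are stationary, so it converges to $\hat z$. ∎

### C.2 Proof of Theorem 3

**Case (i).** Where $\tau\ge c$, the quantity

$$\tau(z)^3\,\frac{w_u+\alpha_u\tan^2\theta(z)}{(\alpha_u-w_u)^2}$$

is continuous in $(z,u)\in\Omega\times[0,\infty]$, uniformly in $N$. It is at most $C\tau^3$, and its supremum is $\mathcal H\ge c$. So it is at least $(1-\gamma/2)\mathcal H$ at some $(z_0,u)$ with $|z_0|\le1-c$, $\tau(z_0)\ge c$ and $c\le u\le1/c$.

Take $s_0=u\tau(z_0)$. At $z_0$ we have $\alpha=\alpha_u+o(1)$ and $w=w_u+o(1)$, so $W\ge c$. By (15), $\iota(z_0)\le1-\gamma/2+o(1)$. Apply Theorem 1(iii) along subsequences on which $\iota(z_0)$ converges. Whp there are at least $\sigma^{-\gamma d/3}$ local minima near $z_0$.

**Case (ii).** Take $s_0=1/(2\kappa^2)$. By (A3), the compact shell $\{s_0/\sqrt3\le\tau\le s_0\}$ lies in the interior of $\Omega$. On it, Lemma 2(a) gives

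$$F=N+c_1N\sigma\,(\Phi(\tau)+o(1)),\qquad\Phi(\tau)=-\frac{1-\eta+\eta e^{-s_0^2/(2\tau^2)}}{\tau}.$$

The quantity $\tau^2\Phi'(\tau)$ equals $1-\eta/\eta^*<0$ at $\tau=s_0/\sqrt3$, and $1-\eta>0$ at $\tau=s_0$. So $\Phi$ is strictly smaller at some intermediate value than at both endpoints. By continuity, $\tau(z)$ takes that value. Whp the minimum of $F$ on the shell therefore has $s_0/\sqrt3<\tau<s_0$, and it is a local minimum. ∎

## Appendix D: Proof of Theorem 4

For $\pi(M)=M$, the computation behind (5) gives, uniformly in $u$,

$$V_\pi(\tau,u)=\frac{c_1}\tau\big((1-u^2)e^{-u^2/2}+O(\tau^{-1/2})\big).$$

The minimum of $(1-u^2)e^{-u^2/2}$ is $-2e^{-3/2}$, so the tolerance is $\eta^*$.

In general, $\rho_\pi$ is even, continuous, bounded, nonconstant, and nondecreasing in $|t|$. Thus $d\rho_\pi$ is a finite nonzero measure on $(0,\infty)$. Differentiating $\mathbb P(|\tau g+s|>t)$ in $\tau$ gives

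$$V_\pi(\tau,u)=\int_0^\infty k_u(t/\tau)\,d\rho_\pi(t),\qquad k_u(y)=(y-u)\varphi(y-u)+(y+u)\varphi(y+u).$$

Uniformly in $u$, we have $|k_u(y)|\le Cy$ and $\int_0^\infty|k_u|\le C$. Moreover,

$$k_u(y)=2\varphi(y)e^{-u^2/2}(y\cosh uy-u\sinh uy)=2y\varphi(y)e^{-u^2/2}\sum_{j\ge0}\frac{2j+1-u^2}{(2j+1)!}(uy)^{2j}.\tag{17}$$

Using $\int_0^\infty2\varphi(y)\cosh(uy)\,dy=e^{u^2/2}$ and its integral in $u$, we obtain

$$\int_0^\infty k_u(y)\,\frac{dy}y=1-\Gamma(u).\tag{18}$$

**Upper bound.** Let $\eta\Gamma^*>1$, and let $u>0$ maximize $\Gamma$. The equation $\Gamma'(u)=0$ reads $\Gamma^*=1+1/(u^2-1)$. Since $5/4<\Gamma^*<4/3$, we have $4<u^2<5$. Hence $(u^2-1)^2e^{-u^2/2}\ge9e^{-2}>1$, and

$$1-\eta+\eta(1-u^2)e^{-u^2/2}<1-\eta\Gamma^*<0.$$

Put $\bar k=(1-\eta)k_0+\eta k_u$. By (17), $\bar k(y)/(2y\varphi(y))$ is a power series in $y^2$. Its first two coefficients are negative and all others are positive. So $\bar k$ changes sign exactly once, from negative to positive.

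The function $Y\mapsto\int_0^Y\bar k(y)\,dy/y$ therefore decreases from zero and then increases. By (18), its limit is $1-\eta\Gamma^*<0$. It is thus negative for every $Y>0$. By Fubini's theorem, for every $K>0$,

$$\int_K^\infty\big[(1-\eta)V_\pi(\tau,0)+\eta V_\pi(\tau,u)\big]\frac{d\tau}\tau=\int_0^\infty\!\!\int_0^{t/K}\bar k(y)\,\frac{dy}y\,d\rho_\pi(t)<0.$$

So (3) fails, and $\eta(\pi)\le1/\Gamma^*$.

**Attainment.** Let $0<a<2/3$ and $q=2a/(2-a)$, so that $0<q<1$. Minimizing over $M$ gives $\rho_{\pi_a}(t)=1-c_a|t|^{-q}$ for $|t|\ge\sqrt a$, with $c_a>0$. Since $|k_u(y)|\le Cy$, uniformly in $u$,

$$V_{\pi_a}(\tau,u)=c_aq\,\tau^{-q}\int_0^\infty k_u(y)\,y^{-q}\,\frac{dy}y+O_a(1/\tau).$$

As $q\downarrow0$, the integral tends to $1-\Gamma(u)$ uniformly in $u$. On $(0,1)$ this follows from $|k_u(y)|\le Cy$. On $(1,\infty)$ it follows from $\int|k_u|\le C$ and $\sup_{y\ge1}|y^{-q}-1|/y\to0$.

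If $\eta\Gamma^*<1$, condition (3) therefore holds for every sufficiently small $a$, with $K$ depending on $a$. ∎
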